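\documentclass[12pt]{article}
\usepackage{amsmath,amsfonts,amssymb}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{remark}{Remark}
\newtheorem{deff}{Definition}
\newcommand{\R}{\mathbb{R}}
\newcommand{\El}{\mathcal{E}}
\newcommand{\B}{\mathcal{B}}
\newcommand{\J}{\mathcal{J}}
\newcommand{\Prob}{\mathrm{Prob}}
\newcommand{\tr}{\mathrm{Tr}\,}
\newcommand{\dist}{\mathrm{dist}}
\newcommand{\la}{\langle}
\newcommand{\ra}{\rangle}
\newcommand{\pf}[1]{\medskip\noindent{\it Proof of #1}\par\smallskip}
\newcommand{\done}{\hfill$\square$\par\medskip}

\begin{document}

\title{Weak and Global Stability of a Large Complex System
with Correlated Gaussian Interactions}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study the system $x'=-\kappa x+A\phi(x)$. The response $\phi$ is smooth,
bounded and nondecreasing, with $\phi(0)=0$ and maximal slope $\phi'(0)=1$.
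The matrix $A$ is large and Gaussian, with entries of variance $w^2/n$ and
correlation $\rho$ between $A_{ij}$ and $A_{ji}$. May's criterion for this
ensemble is $\kappa>w(1+\rho)$. We prove that it implies weak stability
(decay from initial data independent of $A$) for every $\rho$, and global
exponential stability for $\rho\ge2\sqrt2-3$. For $\rho$ near $-1$ it does
not imply global stability: for a suitable $\phi$ there are periodic
solutions of macroscopic size at values of $\kappa$ of order $w\sqrt{1+\rho}$.
\end{abstract}

\section{Introduction}

Let $n$ species or neurons interact according to
\begin{equation}\label{dyn}
x'=-\kappa x+A\phi(x),\qquad x\in\R^n .
\end{equation}
Here $\kappa>0$, and $\phi$ is a saturating response such as $\tanh$, applied
to each coordinate. The matrix $A$ is real, centred and Gaussian, with
\begin{equation}\label{A}
E\{A_{ij}A_{kl}\}=\frac{w^2}{n}\,(\delta_{ik}\delta_{jl}+\rho\,\delta_{il}\delta_{jk}),
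\qquad w>0,\quad -1\le\rho\le1 .
\end{equation}
The entries are independent for $\rho=0$, the matrix is symmetric for
$\rho=1$, and negative $\rho$ describes a prevalence of predator--prey pairs.
We want to know {\it whether, for large $n$, stability of the linearization
at the origin forces every solution to return to the origin}.

The linearization $x'=-\kappa x+Ax$ is the model of May \cite{May}, whose
criterion $\kappa>w$ was examined by Cohen and Newman \cite{CN}. For the
ensemble (\ref{A}) the spectrum fills an ellipse \cite{SCSS,NO,OR}, and the
criterion becomes
\begin{equation}\label{may}
\kappa>w(1+\rho).
\end{equation}
This is the basis of the conclusion of Allesina and Tang \cite{AT} that
predator--prey interactions are stabilizing. Feng, Shcherbina and Tirozzi
\cite{FST} studied the solutions of the linear system for independent and
for symmetric entries. For constant initial data they showed that the
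counting function $n^{-1}\sharp\{i:x_i(t)\le\lambda\}$ becomes Gaussian as
$n\to\infty$. They called the system weakly stable if the limiting variance
stays bounded as $t\to\infty$, and named nonlinear dynamics and limit cycles
as a further goal. Sharp decay rates for the linear system were obtained in
\cite{EKR}.

For the nonlinear system, introduced with $\rho=0$ in \cite{SCS}, a classical
Lyapunov function (see \cite{FT} and (\ref{H}) below) gives convergence of
all solutions if $(A+A^T)/2<\kappa$. For large $n$ this means
\begin{equation}\label{classical}
\kappa>w\sqrt{2(1+\rho)},
\end{equation}
which is strictly stronger than (\ref{may}) for $|\rho|<1$. For $\rho=0$,
global stability up to May's threshold is asserted in \cite{WT}, on the
grounds that the Jacobian at any given point is stable. That argument covers
neither points that depend on $A$ (a difficulty stressed in \cite{WG}) nor the
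variation of the Jacobian in time. Other work counts equilibria, in this model
\cite{P2} and in related ones \cite{FK,BFI}. For the ensemble (\ref{A}),
uniqueness of the equilibrium is deduced in \cite{P1} from stability of the
Jacobian at all equilibria. Such results do not exclude oscillations. For
correlated entries we know of no result that decides global stability between
(\ref{may}) and (\ref{classical}).

Put $|x|^2=n^{-1}\sum_i|x_i|^2$, the second moment of the counting function.
Solutions of (\ref{dyn}) are always bounded, so we adapt the definition of
\cite{FST} by asking for decay.

\begin{deff}
The system is {\rm weakly stable} if
$\lim_{t\to\infty}\limsup_{n\to\infty}\Prob\{|x(t)|>\delta\}=0$ for every
$\delta>0$ and all nonrandom initial data with $|x(0)|$ bounded in $n$. It is
{\rm globally stable} if, with probability tending to one, every solution
tends to zero as $t\to\infty$.
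\end{deff}

The answer to our question depends on $\rho$. Condition (\ref{may}) always
gives weak stability. It also gives global stability if
$\rho\ge2\sqrt2-3\approx-0.17$. This range contains the whole interpolation
between independent and symmetric entries, and some predator--prey systems.
For $\rho$ close to $-1$ the two notions differ. We exhibit a response $\phi$
for which periodic solutions exist at values of $\kappa$ of order
$w\sqrt{1+\rho}$. For this response, May's criterion underestimates the
damping needed to rule out oscillations by a factor that diverges as
$\rho\to-1$.

The gap between (\ref{may}) and (\ref{classical}) is caused by unit vectors
$z$ for which $\la z,Az\ra$ lies outside the ellipse. To prove global
stability we show that a trajectory can meet only a bounded number of
orthogonal directions of this kind. Once these are known, the trajectory can
be reconstructed without its initial condition. A first moment estimate over
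the independent part of $A$ then shows that it obeys the mean-field relations,
and these exclude such directions altogether. The periodic solutions live on a
small subnetwork, selected so that $A$ acts on it almost as a rotation.

Several tools are borrowed. Lemma \ref{l:alg} uses Gaussian conditioning as in
\cite{Bo}, and the language of queries comes from \cite{SER}. Lemma
\ref{l:circle} is a form of the circle criterion \cite{Z}. Lemma \ref{l:loop}
is a smoothed Kac--Rice computation, with a sum over covariances as in
\cite{Sh}. The reconstruction is modelled on determining modes \cite{FP}. The
choice of the subnetwork is a large submatrix problem (cf.\ \cite{BDN}), which
we treat by combining second moments with concentration as in \cite{Fr}. The
approximate periodic solution comes from harmonic balance.

For ecological and neural networks the results say when a linear or mean-field
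analysis can be trusted after a large disturbance. We treat only Gaussian
entries, and we do not locate the value of $\rho$ at which the two notions of
stability separate.

\section{Results}

We call $\phi\in C^2(\R)$ a {\it sigmoid} if $\phi$ and $\phi''$ are bounded and
\[
\phi(0)=0,\qquad 0\le\phi'\le\phi'(0)=1 .
\]
An event holds {\it with overwhelming probability} (w.o.p.) if its probability
is at least $1-e^{-cn}$ for some $c>0$ and all large $n$. The parameters
$\kappa,w,\rho,\phi$ and all constants are independent of $n$.

\begin{theorem}\label{t:weak}
Consider the system (\ref{dyn}), (\ref{A}) with a sigmoid $\phi$,
$-1\le\rho\le1$ and $\kappa>w(1+\rho)$. There are $C,\gamma>0$ such that for
all $T,\delta>0$ and all nonrandom initial data with $|x(0)|$ bounded in $n$,
w.o.p.
\[
|x(t)|\le Ce^{-\gamma t}|x(0)|+\delta,\qquad 0\le t\le T .
\]
In particular the system is weakly stable.
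\end{theorem}

For global stability put $\rho_*=2\sqrt2-3$ and
\begin{equation}\label{kstar}
\kappa_*(\rho)=\begin{cases}
1+\rho,&\rho_*\le\rho\le1,\\[2pt]
(1-\rho)^2/(4\sqrt{|\rho|}),&-1\le\rho<\rho_* .
\end{cases}
\end{equation}

\begin{theorem}\label{t:global}
Consider the system (\ref{dyn}), (\ref{A}) with a sigmoid $\phi$ and
$\kappa>w\kappa_*(\rho)$. There are $C,\gamma>0$ such that w.o.p.
\[
|x(t)|\le Ce^{-\gamma t}|x(0)|\qquad
\mbox{for all } x(0)\in\R^n \mbox{ and all } t\ge0 .
\]
In particular, (\ref{may}) implies global stability if $\rho\ge\rho_*$.
\end{theorem}

\begin{remark}
For $|\rho|<1$ the eigenvalue distribution of $A$ converges to the uniform law
on the ellipse with real semi-axis $w(1+\rho)$ and imaginary semi-axis
$w(1-\rho)$ \cite{NO}. With probability tending to one, no eigenvalue lies
outside a given neighbourhood of it \cite{OR}. For $\rho=1$ the semicircle law
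applies. So the origin is unstable for $\kappa<w(1+\rho)$, and the threshold
in Theorem \ref{t:global} is sharp for every sigmoid and every
$\rho\ge\rho_*$. For $\rho_*\le\rho<0$ the theorem covers values of $\kappa$
below $w$, hence also below the spectral radius of $A$.
\end{remark}

The last theorem shows that a restriction on $\rho$ is necessary.

\begin{theorem}\label{t:cycle}
There are an odd sigmoid $\phi$ and constants $\rho_0\in(-1,0)$,
$0<b_1<b_2$ and $b_3>0$ with the following property. If $-1<\rho\le\rho_0$ and
\begin{equation}\label{range}
b_1w\sqrt{1+\rho}\le\kappa\le b_2w\sqrt{1+\rho},
\end{equation}
then (\ref{may}) holds, and yet w.o.p.\ the system (\ref{dyn}), (\ref{A}) has
a nonconstant periodic solution with $|x(t)|\ge b_3$ for all $t$.
\end{theorem}

\begin{remark}
In the range (\ref{range}) the system is linearly stable and weakly stable,
but not globally stable. Thus, over the class of all sigmoids, the bound
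(\ref{classical}) has the correct order as $\rho\to-1$. The sigmoid of
Theorem \ref{t:cycle} has a plateau before a second rise. We make no claim
about $\tanh$ in this range, nor about the stability of the periodic solutions.
\end{remark}

\section{Proofs}

\begin{remark}
After a change of time we may take $w=1$. We use freely Gaussian concentration
of Lipschitz functions and Borell's inequality for suprema \cite{Le}. A
Gaussian matrix with independent, symmetric or antisymmetric entries of
off-diagonal variance $1/n$ has norm at most $2+\delta$ w.o.p., for each
$\delta>0$ \cite{DS}. We can write $A=aA_0+bA_0^T$, where $A_0$ has
independent entries, $a^2+b^2=1$ and $2ab=\rho$. So $\|A\|\le3$ w.o.p., and we
assume this bound in all deterministic estimates.
\end{remark}

We write $\la x,y\ra=n^{-1}\sum_i\bar x_iy_i$. Unit length and orthogonality
refer to this product. The letters $\xi,\zeta$, with or without indices, denote
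independent standard Gaussian vectors in $\R^n$, so that $|\xi|\le2$ w.o.p.
All choices are made measurably, $n$ is large, and $C$ may change from line to
line. The ellipse is
\[
\El=\{\lambda+\rho\bar\lambda:\ \lambda\in\mathbb C,\ |\lambda|\le1\}.
\]
An {\it $\varepsilon$-anomalous frame} for $A$ is an orthonormal family of one
or two real vectors whose complex span contains a unit vector $z$ with
$\dist(\la z,Az\ra,\El)\ge\varepsilon$.

\pf{Theorem \ref{t:weak}}

An {\it algorithm} makes $q$ queries: it chooses $v_1\in\R^n$, is told $Av_1$,
chooses $v_2$, and so on, and then returns some vectors. Its choices are
functions of its input, the previous answers and its {\it advice}. The advice
is an element of a finite set, and may depend in any way on $A$ and on all
other random variables. Neither $q$ nor the size of this set depends on $n$.
By a union bound we may therefore treat the advice as fixed.

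Our algorithms are built from Euler schemes. On a bounded time interval such a
scheme computes, to any given accuracy in $|\cdot|$, the solution of
\[
x'=-\kappa x+A\phi(x)+\sum_{j\le p}c_j(t)f_j
\]
and integrals $\int c(t)\phi(x(t))\,dt$. Its input consists of $x(0)$ and the
$f_j$, which have bounded norms. The scalar functions $c,c_j$ are bounded, and
their rounded averages over the time steps are the advice. By Gronwall's
inequality, errors in the input and in the answers are amplified by a factor
independent of $n$ and of the step. The same holds with $D(t)x$ in place of
$\phi(x)$, for a given bounded step function $D$.

\begin{lemma}\label{l:alg}
For every $\varepsilon\in(0,1)$ there are $c_0>0$ and
$\sigma_1,\sigma_2,\ldots>0$ with the following property. Let $\mathcal A_k$
be the event that $\|A\|\le3$ and that the output of an algorithm approximates
within $\sigma_k$ the vectors of $k$ $\varepsilon$-anomalous frames, the
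scalar products between different frames being at most $\sigma_k$ in modulus.
If the input is independent of $A$, then
\[
\Prob\{\mathcal A_k\}\le e^{-c_0kn}\qquad(n\ge n_0),
\]
where $n_0$ depends only on $\varepsilon$, $k$, $q$ and the size of the advice set.
\end{lemma}

\pf{Lemma \ref{l:alg}}

Add the output to the queries and orthonormalize them, replacing a redundant
query by any new direction. We get $u_1,\dots,u_q$, where $u_l$ is determined
by the first $l-1$ answers. The law of $A$ is invariant under orthogonal
conjugation. Hence, given these answers, the components of $Au_l$ are
independent and Gaussian. The component along $u_j$, $j<l$, has mean
$\rho\la u_l,Au_j\ra$ and variance $(1-\rho^2)/n$. The others are centred,
with variance $(1+\rho)/n$ along $u_l$ and $1/n$ in the remaining directions.

Standardizing these components, with auxiliary variables where a variance
vanishes, gives independent standard Gaussian vectors $g_1,\dots,g_q$. Put
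$\Xi_{jl}=\la u_j,g_l\ra$. The matrix $\hat A_{jl}=\la u_j,Au_l\ra$ satisfies
\[
\hat A_{lj}=\Xi_{lj},\qquad
\hat A_{jl}=\rho\,\Xi_{lj}+\sqrt{1-\rho^2}\,\Xi_{jl}\quad(j<l),\qquad
\hat A_{ll}=\sqrt{1+\rho}\;\Xi_{ll}.
\]
Thus $\hat A=\Xi+\rho\,\Xi^T+F$ with $\|F\|_{HS}^2\le2\sum_{j\le l}\Xi_{jl}^2$.
The variables $\sqrt n\,\Xi_{jl}$, $j\le l$, are independent and standard normal.

If $\sigma_k$ is small, then on $\mathcal A_k$ orthonormalization gives
orthonormal $\alpha^1,\dots,\alpha^k\in\mathbb C^q$, each with
$\dist(\alpha^*\hat A\alpha,\El)\ge\varepsilon/2$. We have
$\alpha^*\hat A\alpha=\lambda+\rho\bar\lambda+\alpha^*F\alpha$, where
$\lambda=\alpha^*\Xi\alpha$ and $|\lambda|\le|\sum_l\alpha_lg_l|$. So one of
the inequalities
\[
|\alpha^*F\alpha|\ge\varepsilon/4,\qquad
\Big|\sum_l\alpha_lg_l\Big|\ge1+\varepsilon/8
\]
holds for at least $k/2$ of these vectors. In the first case
$\|F\|^2_{HS}\ge k\varepsilon^2/32$, which has probability at most
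$C_qe^{-ck\varepsilon^2n}$. In the second case the $\lceil k/2\rceil$ largest
eigenvalues of the Gram matrix of the $g_l$ have mean at least
$1+\varepsilon/4$. By Cram\'er's theorem this Gram matrix has the large
deviation rate $\frac12\sum_i(\mu_i-1-\log\mu_i)$ in terms of its eigenvalues.
By convexity the rate of our event is at least $c(\varepsilon)k$. \done

Let $\Phi(s)=\int_0^s\phi$ and $H(x)=n^{-1}\sum_i\Phi(x_i)$. Then
\begin{equation}\label{H}
\frac{d}{dt}H(x)=-\kappa\la x,\phi(x)\ra+\la\phi(x),A\phi(x)\ra .
\end{equation}
For a sigmoid, $\phi(s)^2\le s\phi(s)$, $\Phi(s)\le s\phi(s)$ and
$\phi(s)^2\le2\Phi(s)\le s^2$. Take $\varepsilon\in(0,1)$ with
$2\varepsilon\le\kappa-1-\rho$, and $\sigma>0$. If $t\le T$ and
$|\phi(x(t))|\ge\sigma$, an Euler scheme approximates the unit vector
proportional to $\phi(x(t))$, with the rounded value of $t$ as advice. By
Lemma \ref{l:alg} with $k=1$, w.o.p.
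\[
\la\phi(x),A\phi(x)\ra\le(\kappa-\varepsilon)|\phi(x)|^2+3\sigma^2
\qquad\mbox{for all } t\le T.
\]
Hence $dH/dt\le-\varepsilon H+3\sigma^2$ and
$|\phi(x(t))|\le e^{-\varepsilon t/2}|x(0)|+C\sigma$. Variation of constants
in (\ref{dyn}) gives Theorem \ref{t:weak}. \done

\pf{Theorem \ref{t:global}}

We first note that
\begin{equation}\label{kmax}
\kappa_*=\tfrac12\max_{\lambda\in\El}(\Re\lambda+|\lambda|).
\end{equation}
Indeed, $\Re\lambda+|\lambda|\le2\kappa$ means
$(\Im\lambda)^2\le4\kappa(\kappa-\Re\lambda)$. With $a=1+\rho$, $b=1-\rho$,
this holds on $\El$ if and only if $b^2(1-s^2)\le4\kappa(\kappa-as)$ for all
$|s|\le1$. The least such $\kappa>0$ is $a$ if $b^2\le2a^2$, that is, if
$\rho\ge\rho_*$. Otherwise it is $b^2/(2\sqrt{b^2-a^2})$.

Fix $\gamma\in(0,\kappa)$ and $\varepsilon\in(0,1)$ with
$\theta=(\kappa_*+2\varepsilon)/(\kappa-\gamma)<1$. From now on anomalous means
$\varepsilon$-anomalous. Put $R=6\sup|\phi|/\kappa$. For $|x|\ge R$ we have
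$d|x|/dt\le-\kappa|x|/2$, so the ball $|x|\le R$ is invariant and absorbing.

\begin{lemma}\label{l:circle}
There is $C_0$ with the following property. Let $B$ be real, $\|B\|\le3$, and let
\[
y'=-\kappa y+Bv,\qquad\la v(t),y(t)\ra\ge|v(t)|^2,\qquad0\le t\le m .
\]
Then either $|y(m)|\le C_0e^{-\gamma m}(1+|y(0)|)$, or there is an anomalous
frame for $B$ made of vectors $\int_0^mc(t)v(t)\,dt$ with
$|c(t)|\le C_0e^{\gamma m}$.
\end{lemma}

\pf{Lemma \ref{l:circle}}

Put $z(\omega)=\int_0^me^{(\gamma-i\omega)t}v(t)\,dt$ and
$V^2=\int_0^me^{2\gamma t}|v|^2dt$. By variation of constants and Plancherel's
formula,
\[
V^2\le\int_0^me^{2\gamma t}\la v,y\ra\,dt\le C|y(0)|V+
\frac1{2\pi}\int\Re\frac{\la z,Bz\ra}{\kappa-\gamma+i\omega}\,d\omega .
\]
The integrand is at most $\theta|z|^2$ if $|\omega|\ge3/\theta$. The numbers
$(\kappa-\gamma+i\omega)^{-1}$ lie on the circle with centre and radius
$1/(2\kappa-2\gamma)$. So, by (\ref{kmax}), the same bound holds whenever
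$\la z,Bz\ra/|z|^2$ is within $2\varepsilon$ of $\El$.

Suppose that this is the case for every $\omega$ with $|z(\omega)|\ge1$. Then
$(1-\theta)V^2\le C|y(0)|V+C$. Since $e^{\gamma m}|y(m)|\le|y(0)|+CV$, the
first alternative holds.

Otherwise take an exceptional $z(\omega)$, normalize it, and multiply it by a
phase so that its real and imaginary parts are orthogonal and the real part is
the larger. If the imaginary part has norm at least $\varepsilon/12$, the two
normalized parts form the frame. If not, the normalized real part is within
$\varepsilon/6$ of our unit vector, and forms the frame by itself. \done

Put $r=|\rho|$ and write $A=G+S$, where $G$ and $S$ are independent and
Gaussian, $G$ has independent entries of variance $(1-r)/n$, and
\[
E\{S_{ij}S_{kl}\}=n^{-1}(r\,\delta_{ik}\delta_{jl}+\rho\,\delta_{il}\delta_{jk}).
\]
The matrix $S$ is symmetric for $\rho\ge0$ and antisymmetric for $\rho<0$. W.o.p.
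\begin{equation}\label{norms}
\|A\|\le3,\qquad\|G\|\le3,\qquad\|S\|\le2\sqrt r+\varepsilon/2 .
\end{equation}
Since $2\sqrt r\le1+r$, the matrix $S$ then has no anomalous frame. By Lemma
\ref{l:circle} and homogeneity,
\begin{equation}\label{plant}
y'=-\kappa y+Sv,\quad\la v,y\ra\ge|v|^2\qquad\Longrightarrow\qquad
|y(t)|\le C_0e^{-\gamma t}|y(0)| .
\end{equation}
The condition on $v$ holds for $v=\phi(x)-\phi(x-y)$. It also holds for $v=Dy$
with $D$ diagonal, $0\le D\le1$. If $r=1$, then $A=S$ and (\ref{plant}) proves
the theorem. We assume $r<1$.

Initial data that depend on $A$ will be given to an algorithm in noisy form.
A sequence of {\it hints} is a sequence
\[
d_i'=d_i+\eta_i\xi_i,\qquad i=1,\dots,p,
\]
where $p$ and $\eta_i>0$ are constants, and $d_i$ is any function of $A$ and
$d_1',\dots,d'_{i-1}$. Vectors $\psi_i$ {\it predict the hints at cost $a$} if
all $|\xi_i|\le2$ and $\sum_i|d_i-\psi_i|/\eta_i\le a$. Let $\nu_\eta$ be the
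density of $\eta\xi$. Expanding the squares shows that in this case
\begin{equation}\label{ratio}
\prod_i\nu_{\eta_i}(d_i'-d_i)\le e^{nI(a)}\prod_i\nu_{\eta_i}(d_i'-\psi_i),
\qquad I(a)=2a+a^2/2 .
\end{equation}
A prediction is {\it causal} if each $\psi_i$ is computed by an algorithm with
input $d_1',\dots,d_{i-1}'$. Then the product on the right of (\ref{ratio}) is
the density, given $A$, of vectors that an algorithm can generate from
independent noise. Hence, for any algorithm whose input is the hints,
\begin{equation}\label{causal}
\Prob\{\mathcal A_k,\ \mbox{a given causal prediction has cost }a\}
\le Ce^{(I(a)-c_0k)n}.
\end{equation}

\begin{lemma}\label{l:lin}
For measurable diagonal $D(t)$ with $0\le D(t)\le1$, let $M_D(t)$ be the
propagator of $y'=-\kappa y+AD(t)y$. There is $C_1$ such that for every
integer $m\ge1$ there is $\delta>0$ for which, w.o.p.,

(a) $n^{-1/2}\|M_D(m)\|_{HS}\le C_1e^{-\gamma m}$ for all $D$;

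(b) $\|M_D(m)\|\le C_1e^{-\gamma m}$ for all $D$ with
$\sup_tn^{-1}\tr(1-D(t))\le\delta$.
\end{lemma}

\pf{Lemma \ref{l:lin}}

Replace $D$ by its averages over time steps of length $h$, where $1/h$ is an
integer, and round the entries to multiples of $h$. This changes $M=M_D(m)$ by
at most $C_mh$ in norm. So we may fix a small $h$ and consider only such step
functions.

Fix one of them. Let $y_0$ be a unit vector with $|My_0|=\|M\|$, and choose
$a\in(0,1]$ with $I(a)\le c_0/2$. Take the hint $d'=ay_0+\xi$ and the
prediction $\psi=0$. Given $A$, with probability at least $1/3$ we have
$|\xi|\le2$ and, by the symmetry of $\xi$, $|Md'|\ge a\|M\|$. If
$a\|M\|>4C_0e^{-\gamma m}$, Lemma \ref{l:circle} with $y(0)=d'$ and $v=Dy$
then gives an anomalous frame. An Euler scheme approximates it from $d'$. By
(\ref{causal}), uniformly in $D$,
\begin{equation}\label{fixedD}
\Prob\{\|A\|\le3,\ \|M\|>4C_0a^{-1}e^{-\gamma m}\}\le Ce^{-c_0n/2}.
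\end{equation}

In case (b) at most $2\delta n/h$ entries differ from $1$ at each step. For
small $\delta$ there are at most $e^{c_0n/4}$ such step functions, and (b)
follows.

On the set $\|A\|\le3$, the function $n^{-1/2}\|M\|_{HS}$ of the underlying
standard Gaussian variables has Lipschitz constant $C_m/n$. Extend it with the
same constant. Its median is bounded by (\ref{fixedD}), and it exceeds its
median by $e^{-\gamma m}$ with probability at most $e^{-cn^2}$. There are only
$e^{Cn}$ step functions, which proves (a). \done

The next lemma says that any trajectory can eventually be located with
arbitrary accuracy, at a cost that does not depend on the accuracy.

\begin{lemma}\label{l:track}
There is $a_*$ such that for every $\sigma>0$ there is $T$ with the following
property. Let $x$ solve (\ref{dyn}), where $x(0)$ is any function of $A$ with
$|x(0)|\le R$. There are hints and a causal prediction such that, for $A$ in a
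set of overwhelming probability, with conditional probability at least $1/2$
the cost is $a_*$ and the last hint is within $\sigma$ of $x(T)$.
\end{lemma}

\pf{Lemma \ref{l:track}}

Let $\tilde x$ be the solution starting from $x(0)+\eta\xi$, and let
$y(t)=\eta M_D(t)\xi$ with $D=\mathrm{diag}\,\phi'(x)$. Given $A$, the
coordinates of $y(t)$ are centred Gaussian variables of variance at most
$\eta^2e^{6t}$. So $E_\xi|\phi(x+y)-\phi(x)-Dy|\le C\eta^2e^{6t}$. Gronwall's
inequality for $\tilde x-x-y$ and Lemma \ref{l:lin}(a) give
\[
E_\xi|\tilde x(m)-x(m)|\le C_1\eta e^{-\gamma m}+C\eta^2e^{6m}.
\]
For $0\le i\le p$ put $\tau_i=i(i+1)/2$, $d_i=x(\tau_i)$ and
$\eta_i=e^{-\gamma\tau_i/2}$. Let $\psi_0=0$. For $i\ge1$ let $\psi_i$ be the
Euler approximation, with accuracy $2^{-i}\eta_i$, of the solution started
from $d'_{i-1}$ and run for time $i$. The Euler errors add at most $1$ to the
cost. The rest of the cost has conditional mean at most
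\[
R+\sum_{i\ge1}e^{\gamma i/2}\big(C_1e^{-\gamma i}+C\eta_{i-1}e^{6i}\big)<\infty .
\]
Apply Markov's inequality, choose $p$ with $2\eta_p\le\sigma$, and put
$T=\tau_p$. \done

We also need predictions that are not causal. A {\it loop algorithm} knows
$S$. Each of its queries $v$ is answered by $Gv+\tau\zeta$, with a new $\zeta$
and a fixed $\tau>0$, so it learns $Av$ up to a small error. At the start it is
told the answers $Y_i=Gd_i'+\tau\zeta_i$ for all the hints, but not the hints
themselves. Then, for $i=1,\dots,p$ in turn, it makes some queries, announces
$\psi_i$, and is shown $d_i'$.

Fix a set $\mathcal I$ of indices and let $Y=(Y_i)_{i\in\mathcal I}$. For a
covariance matrix $Q$, let $P_Q$ be the law of $(Y,S)$ under which $S$ has its
usual distribution and $Y$ is independent of $S$, with $n$ independent
$N(0,Q)$ rows.

\begin{lemma}\label{l:loop}
Let the sets $\B_Q$ satisfy $P_Q(\B_Q)\le e^{-c_1n}$ for all $Q$. For a given
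loop algorithm and a given $C$, the probability that the following three
statements hold is at most $n^{C'}e^{(I(a)-c_1)n}$.

(i) The hints are predicted at cost $a$.

(ii) All hints, queries and answers have norm at most $C$.

(iii) $(Y,S)\in\B_Q$ for every $Q$ with
$|Q_{ij}-(1-r)\la d_i',d_j'\ra|\le2\tau^2$ for all $i,j\in\mathcal I$.
\end{lemma}

\pf{Lemma \ref{l:loop}}

Fix $S$ and the advice. Let $v_l$ be all the queries, including the hints, and
let $Z=(z_l)$ be the answers. Given $G$, the joint density of the hints and $Z$ is
\[
\prod_i\nu_{\eta_i}(d_i'-d_i)\prod_l\nu_\tau(z_l-Gv_l).
\]
The $v_l$ are functions of the hints and $Z$, and $\psi_i$ is a function of
$Z,d_1',\dots,d'_{i-1}$. By (\ref{ratio}) we may replace $d_i$ by $\psi_i$ at
the price $e^{nI(a)}$. Only the second product then depends on $G$. Its
average over $G$ is the density $p_\Sigma(Z)$ of $n$ independent $N(0,\Sigma)$
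rows, where
\[
\Sigma_{lj}=(1-r)\la v_l,v_j\ra+\tau^2\delta_{lj}.
\]
By (ii), $\Sigma$ lies in a fixed compact set of positive definite matrices.
Take a $1/n$-net of this set; its size is polynomial in $n$. If $\Sigma'$ is
the nearest point of the net, then $p_\Sigma(Z)\le C''p_{\Sigma'}(Z)$ by (ii).
By (iii), $(Y,S)\in\B_{Q'}$ for the $\mathcal I$-block $Q'$ of $\Sigma'$. So
the conditional probability is at most
\[
C''e^{nI(a)}\sum_{\Sigma'}\int p_{\Sigma'}(Z)\,\mathbf 1\{(Y,S)\in\B_{Q'}\}
\Big(\int\prod_i\nu_{\eta_i}(d_i'-\psi_i)\,dd_p'\cdots dd_1'\Big)dZ .
\]
Taken in the indicated order, the inner integral equals $1$. It remains to
average over $S$. \done

We now construct sets $\B_Q$ that detect anomalous frames.

\begin{lemma}\label{l:mf}
For every integer $m\ge1$ there are $\ell,\sigma_0,c_1>0$, finitely many times
$s_l\in[-m-\ell,0]$, and sets $\B_Q$ with $P_Q(\B_Q)\le e^{-c_1n}$, such that
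the following holds under (\ref{norms}). Let $x$ solve (\ref{dyn}) on
$[-m-\ell,0]$ with $|x|\le R$. Suppose that there is an anomalous frame of
vectors $\int_{-m}^0c(t)\phi(x(t))\,dt$ with $|c|\le C_0e^{\gamma m}$. Then
$(Y,S)\in\B_Q$ whenever, for all $l,j$,
\begin{equation}\label{close}
|Y_l-G\phi(x(s_l))|\le\sigma_0,\qquad
|Q_{lj}-(1-r)\la\phi(x(s_l)),\phi(x(s_j))\ra|\le\sigma_0 .
\end{equation}
\end{lemma}

\pf{Lemma \ref{l:mf}}

Let $s_l=-m-\ell+lh$, where $\ell$ and $1/h$ are integers. We take
$\sigma_0\le1$, so only $Q$ in a bounded set matter, and we put
$\B_Q=\emptyset$ for the others. Define functions of $(Y,S)$ by
\begin{equation}\label{euler}
y_0=0,\qquad y_{l+1}=(1-\kappa h)y_l+h(Sv_l+Y_l),\qquad v_l=\phi(y_l).
\end{equation}
Let $J_{lk}=\partial v_l/\partial Y_k$. With expectations under $P_Q$, put
\[
\Gamma_{lj}=E\la v_l,v_j\ra,\qquad
\hat A_{lj}=E\la v_l,Y_j+Sv_j\ra,\qquad
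\chi_{lk}=E\,n^{-1}\tr J_{lk},
\]
and $\Lambda=\chi(Q+r\Gamma)$. Let $\B_Q$ be the event that one of the scalar
products in $\Gamma$ or $\hat A$ differs from its mean by more than $\sigma_0$.
Where $\|S\|$ and the $|Y_l|$ are bounded, these products are
$Cn^{-1/2}$-Lipschitz functions of standard Gaussian variables. So
$P_Q(\B_Q)\le e^{-c_1n}$ with $c_1=c_1(m,\ell,h,\sigma_0)>0$.

We claim that as $n\to\infty$, uniformly for bounded $Q$ and bounded complex
vectors $\alpha$,
\begin{equation}\label{mf}
\hat A=\Lambda+\rho(\chi\Gamma)^T+o(1),\qquad
|\alpha^*\Lambda\alpha|^2\le(\alpha^*\Gamma\alpha)\,
(\alpha^*(Q+r\Gamma)\alpha)+o(1).
\end{equation}
Gaussian integration by parts reads $E\{S_{ab}F\}=E\{\partial_{ab}F\}$, where
$\partial_{ab}=n^{-1}(r\,\partial/\partial S_{ab}+\rho\,\partial/\partial S_{ba})$.
By (\ref{euler}),
\begin{equation}\label{der}
\partial_{ab}v_{l,c}=n^{-1}\sum_k
\big(r(J_{lk})_{ca}v_{k,b}+\rho(J_{lk})_{cb}v_{k,a}\big).
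\end{equation}
The coordinates of the $v_k$ are bounded, and so are all moments of
$\|J_{lk}\|$. Define
$Z_{j,a}=Y_{j,a}+\sum_b(S_{ab}v_{j,b}-\partial_{ab}v_{j,b})$. By (\ref{der}),
\[
Z_j=Y_j+Sv_j-\rho\sum_k(n^{-1}\tr J_{jk})\,v_k+O(n^{-1})
\]
in mean square. Integration by parts in $Y$ and $S$ gives
\[
E\la v_l,Z_j\ra=\sum_kE\big\{n^{-1}\tr J_{lk}\,(Q_{kj}+r\la v_k,v_j\ra)\big\}
+O(n^{-1})=\Lambda_{lj}+o(1),
\]
because $\la v_k,v_j\ra$ is concentrated. These two formulas prove the first
part of (\ref{mf}). The sum over $b$ in $Z_{j,a}$ is a Gaussian divergence
with respect to row $a$ of $S$. It has mean zero given $Y$, and two
integrations by parts give
\[
E\{Z_{l,a}Z_{j,a}\}=Q_{lj}+\sum_bE\{S_{ab}^2\}E\{v_{l,b}v_{j,b}\}
+\sum_{b,c}E\{\partial_{ab}v_{l,c}\,\partial_{ac}v_{j,b}\}.
\]
The last sum is $O(n^{-1})$ by (\ref{der}). So
$E\la Z_l,Z_j\ra=(Q+r\Gamma)_{lj}+o(1)$, and the second part of (\ref{mf}) is
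the Schwarz inequality.

Suppose now that (\ref{close}) holds and $(Y,S)\notin\B_Q$. The recursion
(\ref{euler}) is an Euler scheme for $y'=-\kappa y+S\phi(y)+G\phi(x(t))$, and
$x$ itself solves this equation. Also $J_{lk}/h$ is a diagonal matrix of norm
at most one times an Euler product for a linear equation as in (\ref{plant}).
So, if $h$ and $\sigma_0$ are small enough in terms of $\ell$, (\ref{plant}) gives
\[
|v_l-\phi(x(s_l))|\le Ce^{-\gamma lh},\qquad
|\chi_{lk}|\le Che^{-\gamma(l-k)h}\,\mathbf 1\{k<l\},
\]
with $C$ independent of $\ell$. (Matrices $S$ violating (\ref{norms})
contribute $o(1)$ to $\chi$.) Hence $\Delta=Q-(1-r)\Gamma$ satisfies
$|\Delta_{kj}|\le C(e^{-\gamma kh}+e^{-\gamma jh})$. Call $l$ late if
$s_l\ge-m$. For late $l,j$, both $\Delta_{lj}$ and $(\chi\Delta)_{lj}$ are
$O(\ell e^{-\gamma\ell})$. Note that $Q+r\Gamma=\Gamma+\Delta$ and
$\chi\Gamma=\Lambda-\chi\Delta$.

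Let $z=\int_{-m}^0c(t)\phi(x(t))\,dt$ be the unit vector that makes the frame
anomalous, and let $\alpha_l$ be the integral of the complex function $c$ over
$[s_l,s_{l+1}]$. Then $\alpha$ is supported on late indices, and
$\sum_l|\alpha_l|$ is bounded independently of $\ell$ and $h$. Write $\approx$
for equality up to an error that is arbitrarily small for large $\ell$ and
then large $n$. We have $z\approx\sum_l\alpha_lv_l$ and
$Az\approx\sum_l\alpha_l(Y_l+Sv_l)$. So $\alpha^*\Gamma\alpha\approx1$, and by
(\ref{mf})
\[
\la z,Az\ra\approx\alpha^*\hat A\alpha\approx\lambda+\rho\bar\lambda,\qquad
\lambda=\alpha^*\Lambda\alpha,\qquad(|\lambda|-1)_+\approx0 .
\]
For large $\ell$ this contradicts $\dist(\la z,Az\ra,\El)\ge\varepsilon$. \done

The following lemma is the main step.

\begin{lemma}\label{l:main}
For every $\delta>0$ there is $T$ such that w.o.p.\ every solution with
$|x(-T)|\le R$ satisfies $|x(0)|\le\delta$.
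\end{lemma}

\pf{Lemma \ref{l:main}}

Choose $k$ with $c_0k>I(a_*+1)+1$, and put $\eta=\min(\sigma_k/2,1/(100k))$.
Below we choose times
\[
-T<t_k<t_k'<\dots<t_2<t_2'<t_1<t_1'=0
\]
from right to left. Put $m_j=t_j'-t_j$ and $\delta_j=C_0(1+R)e^{-\gamma m_j}$.
On the event that the conclusion fails, select a solution $x$, as a function
of $A$, with $|x(-T)|\le R$ and $|x(0)|>\delta$. We may assume (\ref{norms}),
and that all the noise vectors have norm at most $2$.

{\it The construction.} It has at most $k$ stages. At stage $j$, let $P$ be
the orthogonal projection on the span of the hints issued at the earlier
stages, and $P^\perp=1-P$. On $[t_j,t_j']$ solve
\[
y'=-\kappa y+P^\perp Av,\qquad v=P^\perp\big(\phi(x)-\phi(x-y)\big),\qquad
y(t_j)=P^\perp x(t_j).
\]
Since $Py=0$, we have $\la v,y\ra\ge|v|^2$. If $|y(t_j')|\le\delta_j$, the
stage {\it succeeds} and we stop. Otherwise Lemma \ref{l:circle} with
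$B=P^\perp A$ gives a frame in the range of $P^\perp$, which is anomalous for
$A$. For each vector $e$ of this frame we issue the hint $e'=e+\eta\xi$.
(Dummy hints with $e=0$ keep their number fixed. They are marked by the advice
and ignored in $P$.) Vectors of different frames have scalar products at most
$2\eta$ in modulus, and the Gram matrix of the hints is within $1/2$ of the
identity.

The function $\hat x=x-y$ satisfies
\[
\hat x'=-\kappa\hat x+A\phi(\hat x)+AP\big(\phi(x)-\phi(\hat x)\big)+PAv,
\qquad\hat x(t_j)=Px(t_j).
\]
The initial value and the last two terms are combinations of the earlier hints
$e'$ and the vectors $Ae'$, with bounded scalar coefficients. Taking these
coefficients as advice, we obtain two facts.

(A) An algorithm computes $\hat x$ with any given accuracy from the hints of
the earlier stages alone.

(B) An algorithm computes the frame of stage $j$ with any given accuracy from
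these hints and a sufficiently good approximation of $x(t)$, for any fixed
$t\le t_j$.

Choose an integer $m_1$ with $\delta_1\le\delta$. At stage $1$ we have $P=0$,
$y=x$ and $v=\phi(x)$. So this stage fails, and its frame is of the kind
considered in Lemma \ref{l:mf} with $m=m_1$. Fix $\ell,\sigma_0,c_1,s_l$ from
that lemma, and $a>0$ with $I(a)\le c_1/2$.

{\it Success at a later stage is exponentially unlikely.} Let $1\le j<k$, with
$t_j$ already chosen, and consider the event that stage $j+1$ is reached and
succeeds. We take $t'_{j+1}\le t_j-\ell$. After the hints of stages
$1,\dots,j$ we add extra hints $\phi(x(s))+\eta'\xi$. Here $s$ runs over the
times $s_l$, which make up $\mathcal I$, and over a grid of step $h'$ in
$[t_{j+1}',t_j]$. A loop algorithm proceeds as follows.

First it runs the recursion (\ref{euler}) on the grid, starting from zero at
time $t'_{j+1}$ and using the answers for the extra hints. By (\ref{plant}) it
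obtains $x(t_j)$ with error at most
\[
C_0Re^{-\gamma(t_j-t'_{j+1})}+C(h'+\eta'+\tau),
\]
where $C$ depends on $t_j-t_{j+1}'$. By (B) it then predicts the hints of
stages $1,\dots,j$ in turn. We choose $t_j-t'_{j+1}$ large, and then
$h',\eta',\tau$ small, so that this costs at most $a/2$. We also take $\eta'$
and $\tau$ so small that (\ref{close}) holds for the $Y$ and $Q$ in Lemma
\ref{l:loop}(iii).

Having been shown these hints, the algorithm computes $\hat x(t'_{j+1})$ by
(A). Since the stage succeeds, this vector is within $\delta_{j+1}$ of
$x(t_{j+1}')$. From it the algorithm solves (\ref{dyn}) up to time $0$ and
predicts all the extra hints. We choose $m_{j+1}$ large, and then the Euler
step and $\tau$ small, so that this also costs at most $a/2$. This fixes $t_{j+1}$.

Statements (i) and (ii) of Lemma \ref{l:loop} now hold, and (iii) holds by
Lemma \ref{l:mf}. Hence our event has probability at most $n^{C}e^{-c_1n/2}$.

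{\it Failure of all $k$ stages is exponentially unlikely.} By (B) there is
$\sigma>0$ such that, from any vector within $\sigma$ of $x(t_k)$, the hints
of all stages can be predicted causally at cost $1$. Choose $T$ so that Lemma
\ref{l:track} applies on $[-T,t_k]$ with this $\sigma$, and place its hints
before the others. Given $A$, their noise is independent of the construction.
So with conditional probability at least $1/2$ the whole sequence is predicted
causally at cost $a_*+1$. If all stages fail, the hints $e'$ themselves realize
the event $\mathcal A_k$. By (\ref{causal}) and the choice of $k$, this failure
has exponentially small probability. \done

To finish, choose $m$ with $C_1e^{-\gamma m}\le1/2$. Every solution satisfies
$x'=-\kappa x+ADx$ with $D_{ii}=\phi(x_i)/x_i\in[0,1]$, and
$n^{-1}\tr(1-D)\le C|x|$. Also $|x(t)|\le e^{3t}|x(0)|$. By Lemma
\ref{l:lin}(b) there is $\delta'>0$ such that w.o.p.\ $|x(m)|\le|x(0)|/2$
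whenever $|x(0)|\le\delta'$. Thus any solution decays at rate $\kappa/2$ until
it enters the ball of radius $R$. By Lemma \ref{l:main} it then enters the
ball of radius $\delta'$ within a bounded time, during which it grows by a
bounded factor. After that its norm is at least halved in each time $m$. This
proves Theorem \ref{t:global}, with a smaller $\gamma$. \done

\pf{Theorem \ref{t:cycle}}

The notation of this proof is independent of the previous ones. Fix an odd
$\phi_0\in C^2$, with $\phi_0$ and $\phi_0''$ bounded and $0\le\phi_0'\le1$,
which vanishes on $[0,1]$ and is positive on $(1,\infty)$. We take for $\phi$
any odd sigmoid with $\sup|\phi-\phi_0|\le\eta$. One is obtained by adding to
$\phi_0'$ a narrow even bump of height one at the origin. Put
\[
\mathcal N(a)=\frac1{\pi a}\int_0^{2\pi}\phi_0(a\cos u)\cos u\,du,\qquad
F_a(t)=\int_0^t\phi_0(a\cos u)\,du .
\]
Then $\mathcal N(1)=0$, $\mathcal N(a)>0$ for $a>1$, and $F_a(t+\pi)=-F_a(t)$.
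Let $a_2=1.05$, and fix $a_1\in(1,a_2)$ with
$\mathcal N(a_1)\le\mathcal N(a_2)/4$. Put $\mu=7/5$ and $\mu'=1/5$, so that
$\mu^2+\mu'^2=2$, and let $\omega=\omega(a)=\mu\mathcal N(a)$. Since
$|\cos u|\ge1/a$ wherever $\phi_0(a\cos u)\ne0$,
\begin{equation}\label{062}
\frac{\max|F_a|}{\omega(a)}\le\frac{\pi a^2}{4\mu}<0.62,\qquad a_1\le a\le a_2 .
\end{equation}

We choose $\alpha>0$ small, then an integer $N$ large, then $\eta$ small, and
we require that $\epsilon=\sqrt{(1+\rho)/2}$ satisfy $\epsilon\le\alpha$. The
constants $C$, and those in $O(\cdot)$, do not depend on these four parameters.
Put
\[
k=\lfloor n/N\rfloor,\qquad L=\log N,\qquad s=\sqrt{kL/n},\qquad
(x,y)=k^{-1}\sum_ix_iy_i,\qquad\|x\|^2=(x,x).
\]
We have $\tilde A=A/s=\sqrt{1-\epsilon^2}\,K+\epsilon S$, where $K$ is
antisymmetric, $S$ is symmetric, the two are independent, and their
off-diagonal entries have variance $1/(kL)$. After a change of time,
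(\ref{dyn}) becomes
\begin{equation}\label{resc}
x'=-\epsilon\beta x+\tilde A\phi(x),\qquad\beta=\kappa/(\epsilon s).
\end{equation}
We construct a periodic solution when
$\frac13\le\beta/(\mu'\mathcal N(a_2))\le\frac23$. Since $s\to\sqrt{L/N}$, this
covers a range of the form (\ref{range}). That range lies inside (\ref{may})
if $\rho_0$ is close enough to $-1$.

Fix $k$ disjoint blocks of $N$ sites. A {\it selection} $U$ contains one site
from each block, and its site in block $j$ has the phase $\theta=2\pi j/k$.
Let $e_1=\sqrt2\cos\theta$ and $e_2=\sqrt2\sin\theta$ on $U$, and let both
vanish outside $U$. These vectors are orthonormal for $(\cdot,\cdot)$. Let
$\Pi$ be the projection on their span, and $\J x=(e_1,x)e_2-(e_2,x)e_1$. Let
$f^a(t)$ be the vector equal to $\omega^{-1}F_a(\omega t-\theta)$ on $U$ and
to zero outside.

\begin{lemma}\label{l:select}
For every $\alpha\in(0,1/3)$ and all large $N$, w.o.p.\ there is a selection
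$U$ with the following properties.

(a) For every set $V$ of at most $3\alpha k$ sites, the submatrices of
$K-\mu\J$ and $S-\mu'\Pi$ on $U\cup V$ have norm at most $11\sqrt\alpha$. The
submatrices on $U$ have norm at most $11\alpha$.

(b) There is a set $V_0\subset U^c$ of at most $\alpha k$ sites such that
$|(Kf^a(t))_i|\le0.9$ for all $i\notin U\cup V_0$, all $t$ and all
$a\in[a_1,a_2]$.
\end{lemma}

\pf{Lemma \ref{l:select}}

We take the selection that maximizes
\[
X_U=\frac\mu2(e_2,Ke_1)+\frac{\mu'}4\big((e_1,Se_1)+(e_2,Se_2)\big).
\]
For fixed $U$ this variable is Gaussian with variance $1/(2kL)$, and
\[
E\{K\,|\,X_U\}=X_U\,\mu\J,\qquad E\{S\,|\,X_U\}=X_U\,\mu'\Pi .
\]
Let $U$ and $U'$ have $uk$ common sites. The $2\times2$ matrix
$\Omega=((e_i,e_j'))$ is symmetric with trace $2u$. Since $\mu\ge\mu'$, the
correlation of $X_U$ and $X_{U'}$ is
\[
\tfrac12\mu^2\det\Omega+\tfrac14\mu'^2\,\tr\Omega^2\le u^2 .
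\]
Therefore
\[
\Prob\{X_U+X_{U'}\ge2\}\le e^{-2kL/(1+u^2)}\le N^{-(2-u)k}.
\]
There are at most $\binom k{uk}N^{(2-u)k}$ such pairs. So the number of
selections with $X_U\ge1$ has second moment at most $2^k$. Its mean is at
least $c(kL)^{-1/2}$, and hence $\Prob\{\max_UX_U\ge1\}\ge e^{-k}$. Borell's
inequality gives $\max_UX_U\ge1-2L^{-1/2}$ w.o.p., and a union bound gives
$\max_UX_U\le1+2L^{-1/2}$ w.o.p.

The mean number of selections with $X_U\ge1-2L^{-1/2}$ is at most
$e^{4k\sqrt L}$. So the maximizer has w.o.p.\ any property that, for fixed
$U$, is independent of $X_U$ and fails with probability at most
$e^{-5k\sqrt L}$.

For (a), the matrices $K-X_U\mu\J$ and $S-X_U\mu'\Pi$ are independent of
$X_U$. Their bilinear forms on unit vectors have variance at most $2/(kL)$,
and so exceed $5\sqrt\alpha$ in modulus with probability at most
$2e^{-6\alpha kL}$. For large $N$ there are at most $e^{4\alpha kL}$ sets $V$,
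and each unit sphere has a $1/4$-net of size $9^{2k}$. This gives the bound
$10\sqrt\alpha$, which becomes $11\sqrt\alpha$ when $X_U$ is replaced by $1$.
The same argument with $\alpha^2$ in place of $\alpha$ gives the bound on $U$.

For (b), the Gaussian processes $(Kf^a(t))_i$, $i\notin U$, are independent of
each other and of $X_U$. By (\ref{062}) their variance is at most $0.62^2/L$.
The vector $f^a(t)$ is a Lipschitz function of $a$ and of $\omega t$ modulo
$2\pi$, so each process has expected supremum $O(L^{-1/2})$. We have
$0.9^2/(2\cdot0.62^2)>1.05$. By Borell's inequality, a site violates the bound
with probability at most $N^{-1.05}$ for large $N$. More than $\alpha k$ sites
do so with probability at most
$(2eN^{-0.05}/\alpha)^{\alpha k}\le e^{-5k\sqrt L}$. \done

Fix this selection. Let $\|\cdot\|_*$ be the norm with unit ball
\[
\{y_1+y_2:\ \|y_1\|\le\sqrt\alpha,\ \ y_2=0\mbox{ on }U,\ \ \max_i|y_{2,i}|\le1\}.
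\]
The operators $1-\Pi$ and $\mathbf 1_{U^c}$ do not increase it. Call $v$
{\it sparse} if it has at most $2\alpha k$ nonzero coordinates outside $U$.
For sparse $v$,
\begin{equation}\label{sparse}
\|(K-\mu\J)v\|_*\le12\|v\|,\qquad\|(S-\mu'\Pi)v\|_*\le12\|v\| .
\end{equation}
Indeed, let $V$ carry the $\lfloor\alpha k\rfloor$ largest coordinates of the
image outside $U$. By Lemma \ref{l:select}(a), the image has norm at most
$11\sqrt\alpha\|v\|$ on $U\cup V$. Hence its other coordinates are at most
$12\|v\|$ in modulus.

{\it The approximate solution.} Let $x^a(t)$ equal $a\cos(\omega t-\theta)$ on
$U$ and $Kf^a(t)$ outside $U$. Put $g^a=df^a/dt=\mathbf 1_U\phi_0(x^a)$.
Comparing Riemann sums with integrals, we get
\begin{equation}\label{descr}
\mathbf 1_Ux^a=\frac a{\sqrt2}(e_1\cos\omega t+e_2\sin\omega t),\qquad
\Pi g^a=\mathcal N(a)\mathbf 1_Ux^a+O(k^{-1}).
\end{equation}
Thus $Kg^a-dx^a/dt=\mathbf 1_U(K-\mu\J)g^a+O(k^{-1})$. By the last statement
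of Lemma \ref{l:select}(a), this vector is $O(\sqrt\alpha)$ in $\|\cdot\|_*$.

Let $x$ solve (\ref{resc}) on $[0,2\pi/\omega]$ with $x(0)=x^a(0)+p$, where
$\Pi p=0$ and $\|p\|_*\le0.02$. Put $\Delta=\phi_0(x)-g^a$ and write
\[
x=x^a+q+y,\qquad q(t)=\mu\J\int_0^t\Delta .
\]
Then $y(0)=p$ and
\begin{equation}\label{y}
y'=(K-\mu\J)\Delta+\Big(Kg^a-\frac{dx^a}{dt}\Big)+(\tilde A-K)\phi_0(x)
-\epsilon\beta x+\tilde A(\phi-\phi_0)(x).
\end{equation}
We claim that
\begin{equation}\label{boot}
\|q\|+\|\Delta\|+\|y-p\|_*\le C\sqrt\alpha .
\end{equation}
As long as $\|y\|_*\le0.05$, we can write $y=y_1+y_2$ with
$\|y_1\|\le0.05\sqrt\alpha$, $y_2=0$ on $U$ and $|y_{2,i}|\le0.05$. For
$i\notin U\cup V_0$ we then have $|x_i|\le0.95+|y_{1,i}|$, which exceeds $1$
at no more than $\alpha k$ sites. So $\phi_0(x)$ and $\Delta$ are sparse. On
these sites and on $V_0$ the vector $x$ has norm $O(\sqrt\alpha)$; for $V_0$
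we use Lemma \ref{l:select}(a). Hence $\|\Delta\|\le\|q\|+C\sqrt\alpha$, and
Gronwall's inequality gives $\|q\|+\|\Delta\|\le C\sqrt\alpha$.

Each term of (\ref{y}) is now $O(\sqrt\alpha)$ in $\|\cdot\|_*$. For the first
term this is (\ref{sparse}), and the second was treated above. The vectors
$K\phi_0(x)$, $S\phi_0(x)$ and $x$ are $O(\alpha^{-1/2})$ in $\|\cdot\|_*$, so
$\epsilon\le\alpha$ settles the third and fourth. The last term is small by
the choice of $\eta$, because w.o.p.\ $K$ and $S$ have operator norm at most
$3/s$. For small $\alpha$, therefore, $\|y\|_*$ never reaches $0.05$, and
(\ref{boot}) follows.

{\it Closing the orbit.} Let $H(x)=k^{-1}\sum_i\int_0^{x_i}\phi$. Since $K$ is
antisymmetric, we have the exact identity
$dH/dt=\epsilon[(\phi(x),S\phi(x))-\beta(x,\phi(x))]$. For small $\eta$, Lemma
\ref{l:select}(a), (\ref{descr}) and (\ref{boot}) turn it into
\begin{equation}\label{energy}
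\frac{dH}{dt}=\epsilon\Big[\frac{a^2}2\,\mathcal N(a)\big(\mu'\mathcal N(a)-\beta\big)
+O(\sqrt\alpha)\Big].
\end{equation}
For $|b|\le\alpha^{1/4}$ put $T=(\pi+b)/\omega(a)$, and define continuous
functions of $(p,b,a)$ by
\[
\Psi_1=(1-\Pi)(x(T)+x(0)),\quad\Psi_2=-(e_2,x(T)),\quad
\Psi_3=H(x(T))-H(x(0)).
\]
We have $\|f^a(T)+f^a(0)\|\le C|b|$. So (\ref{sparse}), (\ref{descr}) and
(\ref{boot}) give
\[
\|\Psi_1-2p\|_*\le C\alpha^{1/4},\qquad
\Psi_2=\frac a{\sqrt2}\sin b+O(\sqrt\alpha).
\]
For small $\alpha$, $\Psi_2$ has the sign of $b$ at $b=\pm\alpha^{1/4}$. By
(\ref{energy}), $\Psi_3$ is negative at $a=a_1$ and positive at $a=a_2$.
Consider the map
\[
(p,b,a)\mapsto(p-\Psi_1/2,\ b-\Psi_2,\ a-\Psi_3),
\]
with the last two components projected on their intervals. It sends the
compact convex set of admissible $(p,b,a)$ into itself, so it has a fixed
point by Brouwer's theorem. By the sign conditions, $b$ and $a$ are interior
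there. Hence $\Psi_1$, $\Psi_2$ and $\Psi_3$ all vanish.

Since $(e_2,x(0))=0$, the first two equations give $x(T)=-x(0)+\lambda e_1$,
where $\lambda=O(\alpha^{1/4})$. As $H$ is even, the third gives
$H(x(0)-\lambda e_1)=H(x(0))$. On the segment between these two points, the
derivative of $H$ in the direction $e_1$ is
$a\mathcal N(a)/\sqrt2+O(\alpha^{1/4})>0$. So $\lambda=0$ and $x(T)=-x(0)$.
Since $\phi$ is odd, $x(t+T)=-x(t)$ for all $t$. Finally, $\|x(t)\|\ge1/2$ by
(\ref{descr}) and (\ref{boot}). Thus $x$ is periodic and nonconstant, and
$|x(t)|\ge\frac12\sqrt{k/n}\ge(8N)^{-1/2}$. This proves Theorem \ref{t:cycle}.
\done

\end{document}
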